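# Narrow $C$-eigenvalue intervals for piezoelectric-type tensors, and a superlinear bound for eigenmaps between spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moduli of the $C$-eigenvalues of a piezoelectric-type tensor of dimension $n$ lie between a smallest value $\lambda_*$ and a largest value $\lambda^*$. We show that in high dimension this interval can be narrow at only one place: if $\lambda_*/\lambda^*\to1$ as $n\to\infty$, then $\lambda^*$ is asymptotic to the hydrostatic coefficient, which is computed from the traces of the slices. The same estimate shows that, for each fixed degree $d\ge2$, an eigenmap $S^{n-1}\to S^{m-1}$ must have $m\ge c_d\,n\exp(c\sqrt{\log n})$. This also bounds the ambient dimension of minimal isometric immersions of round spheres of degree $d$.

## 1. Introduction

Chen, Jákli and Qi [3] introduced piezoelectric-type tensors and their $C$-eigenvalues to describe the strongest response of a crystal to a uniaxial stress. Their setting is $m=n$ below. We allow any $m$, and assume $n\ge2$.

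**Definition 1.** A tensor $\mathcal A=(a_{ijk})\in\mathbb R^{m\times n\times n}$ is of *piezoelectric type* if its slices $A_i=(a_{ijk})_{j,k}$ are symmetric. Its *hydrostatic coefficient* is
$$h=\frac1n\Big(\sum_i(\operatorname{tr}A_i)^2\Big)^{1/2}.$$
It is *traceless* if $h=0$.

**Definition 2** ([3]). Write $\mathcal Auv=(u^TA_iv)_i$ and $x\mathcal Ay=\sum_ix_iA_iy$. A real number $\lambda$ is a *$C$-eigenvalue* of $\mathcal A$ if $\mathcal Ayy=\lambda x$ and $x\mathcal Ay=\lambda y$ for some unit vectors $x,y$.

For $\mathcal A\neq0$ put
$$\lambda^*=\max_{|y|=1}|\mathcal Ayy|,\qquad \lambda_*=\min_{|y|=1}|\mathcal Ayy|,\qquad \varepsilon=1-(\lambda_*/\lambda^*)^2 .$$
We call $\varepsilon$ the *width* of $\mathcal A$.

**Property 1.** Every $C$-eigenvalue satisfies $\lambda_*\le|\lambda|\le\lambda^*$. If $m\ge n$, both endpoints are $C$-eigenvalues.

Indeed, $|\lambda|=|\mathcal Ayy|$, and $\lambda\ne0$ is a $C$-eigenvalue exactly when $\lambda^2$ is a critical value of $|\mathcal Ayy|^2$ on the sphere. If $\mathcal Ayy=0$, then $x\mapsto x\mathcal Ay$ maps into $y^\perp$, so it has a kernel when $m\ge n$.

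**Property 2.** We have $h\le\lambda^*$ and $\lambda_*^2\le h^2+2\|\mathcal A\|_F^2/n^2$.

Indeed, the spherical mean of $\mathcal Ayy$ has length $h$, and the mean of $|\mathcal Ayy|^2$ is $(n^2h^2+2\|\mathcal A\|_F^2)/(n(n+2))$.

Li and Li [10] enclosed the $C$-eigenvalues in intervals built from sums of moduli of entries, and further inclusion sets followed, for example [17]. We ask how narrow the best interval $[\lambda_*,\lambda^*]$ can be, and where a narrow interval can lie. The case of width zero is a classical problem in geometry.

**Definition 3.** An *eigenmap of degree $d$* is a map $F:S^{n-1}\to S^{m-1}$ whose components are harmonic homogeneous polynomials of degree $d$.

Quadratic eigenmaps are exactly the traceless tensors with $\lambda_*=\lambda^*=1$. Examples with $m\le n$ include the Hopf fibrations and the gradients of Cartan's cubics [2], for which $n=5,8,14,26$. For the problem of the possible range dimensions, see [6, 8, 15]. For minimal isometric immersions it goes back to do Carmo and Wallach [5].

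The general lower bounds known to us are linear in $n$. Wood [16] and Yiu [18] treat nonconstant polynomial and quadratic maps, which always exist when $m=n$. Moore [12] gives $m\ge2n-1$ for minimal isometric immersions that are not totally geodesic.

We prove that a narrow interval must lie near $h$ when $m=O(n)$ and $n$ is large (Theorem 2). We also prove a superlinear bound for eigenmaps of every fixed degree $d\ge2$ (Theorem 3). The gain is a power of $n$ for quadratic eigenmaps with a well-conditioned Gram matrix (Theorem 4). These results are asymptotic and give no information at $n=3$.

The proof uses completely positive maps and Choi matrices [4]. Testing a tensor product of such maps on an entangled input is an idea of Hayden and Winter [7]. The two overlapping projections in Lemma 4 imitate strong subadditivity [11]. Lemma 5 is a relative, in three variables, of the use of nonnegative moments by Kelley and Meka [9]. Lowering the degree of an eigenmap by differentiation is classical [15].

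## 2. Main results

All our results come from the following estimate. Its constants do not depend on $m$.

**Theorem 1.** *There are absolute constants $C,c>0$ such that, with $\phi(u)=C\exp(-c\sqrt{\log(1/u)})$, every nonzero piezoelectric-type tensor satisfies*
$$\delta:=\frac1{n^3(\lambda^*)^4}\sum_{i,j}(\operatorname{tr}A_iA_j)^2\ \le\ \phi\big(\max\{\varepsilon,1/n\}\big).$$

The plan is as follows. A narrow interval forces the map $Z\mapsto\frac1n\sum A_iZA_i$ to be almost negative semidefinite on symmetric matrices. If $\delta$ is large, we use this to build a measure on $[-1,1]^3$ that has nonnegative moments, almost avoids the positive octant, and is not concentrated near the coordinate planes. We then show that no such measure exists.

**Notation.** Matrices carry the inner product $\langle Y,Z\rangle=\operatorname{tr}Y^TZ$, and $E_{ij}$ are the matrix units. For matrices, and for linear maps on matrices, $\|\cdot\|_p$ is the Schatten norm and $\|\cdot\|=\|\cdot\|_\infty$. The trace of a map is written $\operatorname{Tr}$. On $(\mathbb R^n)^{\otimes3}$, the symbol $B_{12}$ means $B$ acting on factors 1 and 2, and $\operatorname{tr}_j$ is the partial trace over factor $j$.

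A family $(P_r)$ is *small* if $\sum P_rP_r^T\preceq I$ and $\sum P_r^TP_r\preceq I$. A map $\Xi(Z)=\sum P_rZQ_r^T$ is *admissible* if both families are small. A map of the form $Z\mapsto\sum P_rZP_r^T$ is *completely positive* (CP). Both classes are closed under composition and tensor products. We use three standard facts.

- **(F1)** Admissible maps increase neither $\|Z\|$ nor $\|Z\|_2$. For the first claim, write $\Xi(Z)=[P_1,P_2,\dots](I\otimes Z)[Q_1,Q_2,\dots]^T$. For the second, apply Cauchy–Schwarz to $\langle Y,\Xi Z\rangle=\sum\langle YQ_r,P_rZ\rangle$.
- **(F2)** The Choi matrix $\operatorname{Ch}\Xi=\sum E_{ij}\otimes\Xi(E_{ij})$ has trace $\operatorname{tr}\Xi(I)$ and satisfies $\|\operatorname{Ch}\Xi\|_2=\|\Xi\|_2$. It is positive semidefinite if $\Xi$ is CP.
- **(F3)** If $\Lambda$ is CP, then $\|\Lambda(UV)\|_2^2\le\|\Lambda(UU^T)\|_2\|\Lambda(V^TV)\|_2$. This is Hölder's inequality for the product of the block row $(P_rU)$ and the block column $(VP_r^T)$.

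Normalize $\lambda^*=1$, and put $\eta=\frac1n+\frac32\varepsilon$ and $b=\delta/8$. Define
$$\Phi(Z)=\frac1n\sum_iA_iZA_i,\qquad J(Z)=\frac1n\sum_i\langle A_i,Z\rangle A_i,$$
$$D(Z)=\frac{\operatorname{tr}Z}nI,\qquad S(Z)=\frac{Z+Z^T}2.$$

**Lemma 1.**

*(a) The map $\Phi$ is self-adjoint, CP and admissible, and commutes with $S$. For symmetric $Z$, $\|\Phi(Z)\|\le n^{-1/2}\|Z\|_2$.*

*(b) We have $0\preceq J\preceq\mathrm{id}$, $\operatorname{Tr}J\le n$ and $\operatorname{Tr}J^2=\operatorname{Tr}\Phi^2=\delta n$. In particular $\delta\le1$.*

*(c) We have*
$$S\Phi=-\tfrac12J+\tfrac12D+\mathcal E,\qquad\|\mathcal E\|\le\eta.\tag{1}$$
*If $\varepsilon=0$, then $\mathcal E=S/n$.*

*Proof.* For unit $x$, the symmetric matrix $\sum x_iA_i$ has norm at most 1. Hence $|\mathcal Auv|\le1$ for unit $u,v$, which says that $0\preceq\Phi(uu^T)\preceq I/n$. It follows that $\frac1n\sum A_i^2\preceq I$, and that $\|\Phi(Z)\|\le\|Z\|_1/n$ for symmetric $Z$. This gives (a).

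Next, $\|\sum x_iA_i\|_2^2\le n$, so the Gram matrix $(\operatorname{tr}A_iA_j)$ is at most $nI$. Its nonzero eigenvalues are those of $nJ$. Also $\operatorname{Tr}J=\operatorname{tr}\Phi(I)$, and the map $Z\mapsto PZP^T$ has trace $(\operatorname{tr}P)^2$. This gives (b).

For (c), let $g$ be the symmetric 4-linear form of the quartic $|\mathcal Ayy|^2-|y|^4$. By Banach's theorem [1], a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. Thus $|g|\le\varepsilon$ on unit vectors. With $H=J+2\Phi-D-\frac2n\mathrm{id}$, polarization gives
$$3g(u,u,v,v)=n\,v^TH(uu^T)v.$$
So $\|H(uu^T)\|_2\le3\varepsilon/\sqrt n$ for unit $u$. By the spectral theorem, $\|H(Z)\|_2\le3\varepsilon\|Z\|_2$ for symmetric $Z$. Take $\mathcal E=\frac12HS+\frac1nS$. ∎

Choose an orthonormal eigenbasis $W_\alpha$ of $\Phi$ in which each $W_\alpha$ is symmetric or skew. Let $\mu_\alpha\in[-1,1]$ be the eigenvalues. Since $J\succeq0$ and $D$ has rank one, (1) shows that
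$$\text{at most one symmetric }W_\alpha\text{ has }\mu_\alpha>\eta.\tag{2}$$
Define two self-adjoint maps
$$\Theta(Z)=\sum_\alpha\mu_\alpha^2W_\alpha ZW_\alpha,\qquad \widehat\Theta(Z)=\sum_\alpha\mu_\alpha^2W_\alpha ZW_\alpha^T.$$
The maps $\widehat\Theta\pm\Theta$ are CP, and $\|\Theta\|_2^2=\|\widehat\Theta\|_2^2=\sum\mu_\alpha^4\le n$.

**Lemma 2.** *The maps $\Theta$, $\widehat\Theta$ and $\Theta':Z\mapsto\Theta(Z^T)$ are admissible. If $\eta\le b^{36}$, then $\|\Phi\Theta\|_4\ge2b^9n^{1/4}$.*

*Proof.* Every orthonormal basis satisfies $\sum W_\alpha YW_\alpha^T=(\operatorname{tr}Y)I$ and $\sum W_\alpha YW_\alpha=Y^T$. Substituting $\mu_\alpha W_\alpha=\Phi(W_\alpha)$ gives
$$\sum_\alpha\mu_\alpha^2W_\alpha W_\alpha^T=\frac1{n^2}\sum_{i,j}(\operatorname{tr}A_iA_j)A_iA_j\preceq\frac1n\sum_iA_i^2\preceq I,$$
$$\Theta'(Z)=\frac1{n^2}\sum_{i,j}A_iA_jZA_iA_j.$$
The families $(\mu_\alpha W_\alpha)$ and $(A_iA_j/n)$ and their transposes are therefore small. This proves admissibility.

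Now suppose $\eta\le b^{36}$. By (1),
$$-\operatorname{Tr}(J\Phi)\ge\tfrac12\delta n-\tfrac12-\eta n\ge2bn.$$
The map $J$ is supported on symmetric matrices, and $\|J\|_{3/2}\le n^{2/3}$. By Hölder's inequality, the negative eigenvalues of $S\Phi$ satisfy $\sum|\mu_\alpha|^3\ge8b^3n$. By (2), its positive eigenvalues satisfy $\sum\mu_\alpha^3\le1+\eta n$. Hence $\sum_{\rm sym}\mu_\alpha^3\le-b^3n$.

On the other hand, $\operatorname{Tr}\Phi^3=n^{-3}\sum(\operatorname{tr}A_iA_jA_k)^2\ge0$. Therefore
$$\operatorname{Tr}(J\Theta)=\sum_\alpha\mu_\alpha^3\operatorname{tr}W_\alpha^2=2\sum_{\rm sym}\mu_\alpha^3-\operatorname{Tr}\Phi^3\le-2b^3n.$$
Cauchy–Schwarz now gives
$$4b^6n^2\le\operatorname{Tr}J\cdot\operatorname{Tr}(\Theta J\Theta)\le n^{3/2}\|J\Theta\|_2.$$
Since $\|J\Theta\|_1\le n$ and $\|\cdot\|_2^6\le\|\cdot\|_1^2\|\cdot\|_4^4$, we get $\|J\Theta\|_4\ge8b^9n^{1/4}$. Finally, (1) gives
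$$\|J\Theta\|_4\le2\|\Phi\Theta\|_4+1+2\eta n^{1/4}\le2\|\Phi\Theta\|_4+3b^9n^{1/4},$$
where we used $1/n\le\eta\le b^{36}$. ∎

For three maps $\Xi_1,\Xi_2,\Xi_3$ put
$$T(\Xi_1,\Xi_2,\Xi_3)=\sum_{i,j,k}\Xi_1(E_{ik})\otimes\Xi_2(E_{ij})\otimes\Xi_3(E_{jk}).$$
Expanding in coordinates gives
$$\|T(\Xi_1,\Xi_2,\Xi_3)\|_2^2=\big\langle\operatorname{Ch}(\Xi_1^*\Xi_1),\ \operatorname{Ch}(\Xi_2^*\Xi_2)\operatorname{Ch}(\Xi_3^*\Xi_3)\big\rangle.\tag{3}$$

**Lemma 3.** *Let $\Xi_1,\Xi_2$ be admissible and $t>0$. There is an orthogonal projection $\Pi$ on $\mathbb R^n\otimes\mathbb R^n$, with both partial traces at most $I/t$, such that*
$$\|(I-\Pi_{12})\,T(\Xi_1,\Xi_2,\Xi_3)\|_2\le\sqrt t\,\|\Xi_3\|_2.$$

*Proof.* Write $\Xi_1(Z)=\sum P_rZQ_r^T$ and $\Xi_2(Z)=\sum P'_sZQ_s'^T$ with small families. Put
$$\omega=\sum_ie_i\otimes e_i,\qquad v_{rs}=(P_r\otimes P'_s)\omega,\qquad U=\sum_{j,k}e_k^T\otimes e_j^T\otimes\Xi_3(E_{jk}),$$
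and $U_{rs}=U(Q_r\otimes Q'_s\otimes I)^T$. Then
$$T(\Xi_1,\Xi_2,\Xi_3)=\sum_{r,s}(v_{rs}\otimes I)U_{rs},\qquad\sum_{r,s}\|U_{rs}\|_2^2\le\|U\|_2^2=\|\Xi_3\|_2^2.$$
By smallness, both partial traces of $N=\sum v_{rs}v_{rs}^T$ are at most $I$. Let $\Pi$ be the spectral projection of $N$ for the eigenvalues above $t$. Then $\Pi\preceq N/t$, and the block row $\big((I-\Pi)v_{rs}\otimes I\big)$ has norm at most $\sqrt t$. The estimate follows. ∎

**Lemma 4.** *Suppose $\eta\le b^{36}$. There are weights $\nu_{\alpha\beta\gamma}\ge0$ such that the measure $\nu$ placing mass $\nu_{\alpha\beta\gamma}$ at $(\mu_\alpha,\mu_\beta,\mu_\gamma)$ has the following properties.*

*(i) Its total mass is at most 1, and all its moments $\int x^iy^jz^k\,d\nu$ are nonnegative.*

*(ii) $\int(xyz)^2\,d\nu\ge b^{360}$.*

*(iii) $\nu_{\alpha\beta\gamma}=0$ if $W_\alpha,W_\beta,W_\gamma$ are all skew.*

*(iv) If $W_\alpha$ is symmetric, the triples containing the index $\alpha$ have total weight at most $3\|W_\alpha\|^2$.*

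*Proof.* Let $\Lambda=\Phi^{\otimes3}$ and $X=T(\Theta,\Theta,\widehat\Theta)$.

*Step 1: $\Lambda(X)$ is large.* Put $Y=\operatorname{Ch}(\Theta\Phi^2\Theta)$ and $\widehat Y=\operatorname{Ch}(\widehat\Theta\Phi^2\widehat\Theta)$. Since $\widehat\Theta\pm\Theta$ are CP, so are $\widehat\Theta\Phi^2\widehat\Theta\pm\Theta\Phi^2\Theta$. Hence $Y$ is symmetric and $\pm Y\preceq\widehat Y$.

In an eigenbasis of $Y$, this gives $\|Y\|_1\le\operatorname{tr}\widehat Y\le n$ and $\operatorname{tr}(Y^2\widehat Y)\ge\|Y\|_3^3$. By (3) and Lemma 2,
$$\|\Lambda(X)\|_2^2=\operatorname{tr}(Y^2\widehat Y)\ge\frac{\|Y\|_2^4}{\|Y\|_1}\ge\frac{\|\Phi\Theta\|_4^8}n\ge256\,b^{72}n.\tag{4}$$

*Step 2: $X$ is bounded.* We have $X=(\mathrm{id}\otimes\Theta\otimes\mathrm{id})(B_{12}B'_{23})$, where
$$B=\sum_{i,k}\Theta(E_{ik})\otimes E_{ik},\qquad B'=\sum_{j,k}E_{kj}\otimes\widehat\Theta(E_{jk}).$$
The matrix $B$ has orthonormal eigenvectors $(W_\alpha\otimes I)\omega$ with eigenvalues $\pm\mu_\alpha^2$. So $\|B\|\le1$ and $\operatorname{tr}_1B^2=\sum\mu_\alpha^4W_\alpha^TW_\alpha\preceq I$.

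The matrix $B'$ is the image of a permutation matrix under $\mathrm{id}\otimes\widehat\Theta$, so $\|B'\|\le1$. Also $\|B_{12}B'_{23}\|_2^2\le\|B'\|_2^2=\|\widehat\Theta\|_2^2\le n$. By (F1), $\|X\|\le1$ and $\|X\|_2\le\sqrt n$. Hence
$$\|\Lambda(X^TX)\|_2\le\sqrt n.\tag{5}$$

*Step 3: two overlapping projections.* Reversing the order of the three factors turns $X$ into $T(\widehat\Theta,\Theta',\Theta)$. Since $\Theta'$ is admissible, Lemma 3 applies in both orders. With $t=b^{72}$, it gives projections $\Pi,\Pi'$ whose partial traces are at most $I/t$ and for which
$$\|X-\Pi_{12}\Pi'_{23}X\|_2\le2\sqrt{tn}.$$
By (4), $\|\Lambda(\Pi_{12}\Pi'_{23}X)\|_2\ge\sqrt{tn}$. Put $M_0=\Pi_{12}\Pi'_{23}\Pi_{12}$. Then (F3) and (5) give $\|\Lambda(M_0)\|_2\ge t\sqrt n$.

We have $0\preceq M_0\preceq\Pi_{12}$ and $\operatorname{tr}_3M_0=\Pi(I\otimes\operatorname{tr}_3\Pi')\Pi$. So all three partial traces of $M_0$ are at most $I/t$. Moreover
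$$\operatorname{tr}M_0=\operatorname{tr}\big[(\operatorname{tr}_1\Pi)(\operatorname{tr}_3\Pi')\big]\le n/t^2.$$
Thus $M=t^{3/2}M_0$ is symmetric and positive semidefinite, with
$$\|M\|_2^2\le n,\qquad\|\operatorname{tr}_jM\|_2^2\le n\quad(j=1,2,3),\qquad\|\Lambda(M)\|_2^2\ge t^5n.\tag{6}$$

*Step 4: the measure.* Put $\nu_{\alpha\beta\gamma}=\frac1n\langle M,W_\alpha\otimes W_\beta\otimes W_\gamma\rangle^2$. The moments of $\nu$ are
$$\tfrac1n\big\langle M,(\Phi^i\otimes\Phi^j\otimes\Phi^k)(M)\big\rangle.$$
They are nonnegative because both matrices are positive semidefinite. Together with (6), this proves (i) and (ii).

A tensor product of three skew matrices is skew, and so is orthogonal to $M$. This proves (iii).

For symmetric $W_\alpha$ put $K=\operatorname{tr}_1((W_\alpha\otimes I\otimes I)M)$. Then $\pm K\preceq\|W_\alpha\|\operatorname{tr}_1M$, so
$$\sum_{\beta,\gamma}\nu_{\alpha\beta\gamma}=\|K\|_2^2/n\le\|W_\alpha\|^2.$$
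The other two positions are treated in the same way, which proves (iv). ∎

**Lemma 5.** *Let $\nu$ be a measure on $[-1,1]^3$ with mass at most 1 and nonnegative moments. Let $\ell\ge1$ be an integer. If $\nu\big((2^{-10\ell},1]^3\big)\le2^{-116\ell^2}$, then $\int(xyz)^2\,d\nu\le2^{-\ell}$.*

*Proof.* Put $L=10\ell$ and
$$p(x)=\prod_{j=0}^L(1+2^jx)^2,\qquad\mathcal I=\int p(x)p(y)p(z)\,d\nu.$$
The coefficients of $p$ and the moments of $\nu$ are nonnegative, and $p\ge0$. Hence, for every choice of signs,
$$\int p(\pm x)p(\pm y)p(\pm z)\,d\nu\le\mathcal I,\qquad\text{and so}\qquad\int p(|x|)p(|y|)p(|z|)\,d\nu\le8\mathcal I.\tag{7}$$
We use three bounds on $p$.

- On $[-1,1]$ we have $p\le p(1)\le2^{6+L(L+1)}\le2^{116\ell^2}$.
- If $|x|\le2^{-L}$, then $p(x)\le e^4<2^6$.
- If $-1\le x\le-2^{-L}$, then $p(x)\le p(-x)/9$, because $1\le2^j|x|\le2$ for some $j$.

A point outside $(2^{-L},1]^3$ has a coordinate of the second or third kind. By (7) and the hypothesis,
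$$\mathcal I\le\tfrac39\mathcal I+2^6p(1)^2+2^{-116\ell^2}p(1)^3.$$
Therefore $\mathcal I\le2^7p(1)^2$.

If $|x|\ge2^{-\ell}$, then $p(|x|)\ge2^{9\ell(9\ell+1)}$. By (7), the set where $|x|,|y|,|z|\ge2^{-\ell}$ has mass at most
$$2^{22+2L(L+1)-27\ell(9\ell+1)}=2^{22-43\ell^2-7\ell}\le4^{-\ell}.$$
Off this set $(xyz)^2\le4^{-\ell}$. So the integral is at most $2\cdot4^{-\ell}\le2^{-\ell}$. ∎

*Proof of Theorem 1.* Let $\ell\ge1$ satisfy $\eta\le2^{-138\ell^2}$. We claim that $b\le2^{-\ell/360}$. This is clear if $b^{36}<\eta$.

Otherwise take $\nu$ from Lemma 4, and put $s=2^{-10\ell}\ge\eta$. By (iii), every triple of positive weight in $(s,1]^3$ contains a symmetric $W_\alpha$ with $\mu_\alpha>s$. By (2) there is at most one such index, and Lemma 1(a) gives $\|W_\alpha\|\le1/(s\sqrt n)$. So by (iv),
$$\nu\big((s,1]^3\big)\le\frac3{s^2n}\le3\cdot2^{20\ell}\eta\le2^{-116\ell^2}.$$
Lemma 5 and (ii) give $b^{360}\le2^{-\ell}$, as claimed.

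Now take the largest such $\ell$. If there is none, use $\delta\le1$. Since $\eta\le\frac52\max\{\varepsilon,1/n\}$, the theorem follows. ∎

From now on, enlarge $C$ so that $\phi(u)\ge u$ on $(0,1]$. We first locate narrow intervals.

**Theorem 2.** *Let $\mathcal A\in\mathbb R^{m\times n\times n}$ be a nonzero piezoelectric-type tensor of width $\varepsilon$, and put*
$$\tau=2\Big(\frac mn\,\phi\big(\max\{\varepsilon,1/n\}\big)\Big)^{1/2}.$$
*If $\varepsilon+\tau<1$, then every $C$-eigenvalue satisfies*
$$|\lambda|\in\Big[\,h\sqrt{1-\varepsilon},\ \frac h{\sqrt{1-\varepsilon-\tau}}\,\Big].$$
*In particular, $\lambda^*/h\to1$ whenever $n\to\infty$, $m=O(n)$ and $\varepsilon\to0$.*

*Proof.* Normalize $\lambda^*=1$. Since $J$ has rank at most $m$,
$$\|\mathcal A\|_F^2=n\operatorname{Tr}J\le n\sqrt{m\delta n}\le\tau n^2/2.$$
Property 2 gives
$$1-\varepsilon-\tau\le h^2\le1.\tag{8}$$
Combine this with $\sqrt{1-\varepsilon}\le|\lambda|\le1$. ∎

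**Corollary 1.** *There is an absolute constant $C_1$ such that every nonzero traceless piezoelectric-type tensor with $m\ge n$ satisfies*
$$\max\{\varepsilon,1/n\}\ge\exp\big(-C_1\log^2(2m/n)\big).$$
*In particular, for $m=n$ large enough, such a tensor has a $C$-eigenvalue with $|\lambda|\le(1-c_0)\lambda^*$, where $c_0>0$ is absolute.*

*Proof.* Inequality (8) holds without the assumption $\varepsilon+\tau<1$. With $h=0$ it gives $\varepsilon\ge\frac12$ or $\tau\ge\frac12$. Either alternative implies the bound, and Property 1 gives the last claim. ∎

Because Theorem 1 does not involve $m$, it can be applied to derivatives of an eigenmap. This reaches every degree.

**Theorem 3.** *Every eigenmap $F:S^{n-1}\to S^{m-1}$ of degree $d\ge2$ satisfies*
$$m\ge c_d\,n\exp\big(c\sqrt{\log n}\big),\qquad c_d=2^{-d(d+1)-2}/C.$$

*Proof.* Write $F_i(y)=\langle T_i,y^{\otimes d}\rangle$ with symmetric traceless tensors $T_i$. Let $G=\sum T_i\otimes T_i$, viewed as a positive semidefinite operator on $(\mathbb R^n)^{\otimes d}$. Averaging $|F|^2=1$ over the sphere gives
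$$\operatorname{tr}G=\frac{n(n+2)\cdots(n+2d-2)}{d!}\ge\frac{n^2}2.$$
Let $\pi_d$ be the supremum of $\operatorname{tr}G^2/(\operatorname{tr}G)^2$ over all eigenmaps of degree $d$ on $S^{n-1}$, with any range. Since $\operatorname{rank}G\le m$, we have $m\ge1/\pi_d$. Theorem 1 with $\varepsilon=0$ gives $\pi_2\le4\phi(1/n)/n$.

Let $d\ge3$. Applying the Laplacian to $|F(y)|^2=|y|^{2d}$ shows that $\nabla F$ is a multiple of an eigenmap of degree $d-1$. Its operator is proportional to a partial trace of $G$. By iteration, the partial trace $G_j$ of $G$ onto $j$ factors satisfies
$$\operatorname{tr}G_j^2\le\pi_j(\operatorname{tr}G)^2.\tag{9}$$

View each $T_i$ as an $n^j\times n^{d-j}$ matrix, and put $\kappa_j=\sum_{i,k}\operatorname{tr}\big((T_i^TT_k)^2\big)$. Then $\kappa_0=\operatorname{tr}G^2$, $\kappa_j=\kappa_{d-j}$, and
$$|\kappa_j|\le\sum_{i,k}\|T_i^TT_k\|_2^2=\operatorname{tr}G_j^2.\tag{10}$$

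The symmetrization of $G$ over its $2d$ indices is the tensor of $|y|^{2d}$. That tensor is the average of the $(2d-1)!!$ pairings of the indices. Take the inner product of both sides with $G$. By tracelessness, only the $d!$ pairings that match the first $d$ indices with the last $d$ contribute, each giving $\operatorname{tr}G$. After multiplying by $\binom{2d}d$ we obtain
$$\sum_{j=0}^d\binom dj^2\kappa_j=2^d\operatorname{tr}G.$$
For $0<j<d$, one of $j$ and $d-j$ lies in $[2,d-1]$. So (9) and (10) give
$$\pi_d\le4^d\max\{\pi_2,\dots,\pi_{d-1},n^{-2}\}.$$
By induction, $\pi_d\le2^{d(d+1)+2}\phi(1/n)/n$. ∎

By Takahashi's theorem [14], the components of a minimal isometric immersion into a unit sphere are Laplace eigenfunctions with a common eigenvalue. If the domain is a round sphere, rescaling it therefore gives an eigenmap. Its degree is called the degree of the immersion.

**Corollary 2.** *Fix $d\ge2$ and $K\ge1$. For all sufficiently large $n$, there is no eigenmap $S^{n-1}\to S^{m-1}$ of degree $d$ with $m\le Kn$. In particular, there is no minimal isometric immersion of degree $d$ of a round $(n-1)$-sphere into such an $S^{m-1}$.*

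Lemma 5 treats many scales at once. When only a bounded number of scales occur, we gain a power of $n$.

**Theorem 4.** *Let $y\mapsto\mathcal Ayy$ be a quadratic eigenmap $S^{n-1}\to S^{m-1}$. Suppose the nonzero eigenvalues of $(\operatorname{tr}A_iA_j)$ lie within a factor $R$ of one another, and put $k=\lceil\log_2(4R)\rceil$. Then*
$$m\ge c_R\,n^{1+1/(366+6k)},$$
*where $c_R>0$ depends only on $R$.*

*Proof.* Here $\eta=1/n$ and $\operatorname{Tr}J=(n+2)/2$, so $b\ge n/(32m)$. It suffices to prove $b^{366+6k}\le C_R/n$.

Put $\sigma=\|J\|$, so that $b\le\sigma\le1$. The claim is clear if $b^{36}<1/n$ or $\sigma<4R/n$. Otherwise take $\nu$ from Lemma 4. By (1), the symmetric eigenvectors of $\Phi$ are of three kinds: $I/\sqrt n$, those with eigenvalue $1/n$, and those with eigenvalue in $[-\sigma,-2^{-k}\sigma]$.

Define $\mathcal I$ as in Lemma 5, now with
$$p(x)=x^2\prod_{j=0}^k(x+2^{-j}\sigma)^2.$$
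Triples containing $I/\sqrt n$ have weight at most $3/n$. Also $p(1/n)\le p(1)/n^2$, and $p(x)\le p(-x)/9$ on $[-\sigma,-2^{-k}\sigma]$. So (iii) and (7) give
$$\mathcal I\le\tfrac13\mathcal I+4p(1)^3/n,\qquad p(1)\le4^{k+1}.$$
On the other hand, $p(|x|)\ge x^2(2^{-k}b)^{2k+2}$. By (ii) and (7), $b^{360}(2^{-k}b)^{6k+6}\le8\mathcal I$. This proves the claim. ∎

**Remark 1.** Theorem 4 applies with $R=1$ to quadratic eigenmaps that are equivariant under an orthogonal group action which is irreducible on the range.

A real bilinear map $f:\mathbb R^r\times\mathbb R^r\to\mathbb R^s$ with $|f(u,v)|=|u||v|$ gives the eigenmap $(|u|^2-|v|^2,\,2f(u,v))$. So Theorem 3 also covers real sums-of-squares formulas of size $[r,r,s]$ (see [13]). General eigenmaps are not of this form.

**Remark 2.** The bound in Theorem 3 is not uniform in $d$. We do not know whether a bound $n^{1+c}$ holds without the hypothesis of Theorem 4.

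## 3. Numerical examples

Consider four tensors with $m=n$.

(I) $\mathcal A_{VFeSb}$ from [3, 10], with $a_{123}=a_{213}=a_{312}\approx-3.6818$ and all other independent entries zero.

(II) $\mathcal A_{oct}$, the octonionic Hopf map $(|u|^2-|v|^2,2uv)$ on $\mathbb R^{16}$, padded with zero slices.

(III) $\mathcal A_{ref}$, given by $\mathcal Ayy=2y_1y-|y|^2e_1$.

(IV) $\mathcal A_{diag}$, with $a_{iii}=1$ and all other entries zero.

| | $\mathcal A_{VFeSb}$ | $\mathcal A_{oct}$ | $\mathcal A_{ref}$ | $\mathcal A_{diag}$ |
|---|---|---|---|---|
| $\rho$ | 7.3636 | 12 | $n$ | 1 |
| $\lambda^*$ | 4.2514 | 1 | 1 | 1 |
| $\lambda_*$ | 0 | 1 | 1 | $n^{-1/2}$ |
| $h$ | 0 | 0 | $1-2/n$ | $n^{-1/2}$ |
| $\delta$ | $1/4$ | $9/16$ | $(n^2+4n-4)/n^3$ | $n^{-2}$ |

Table 1. Here $[-\rho,\rho]$ is the interval of [10, Theorem 1].

Example (III) has width zero in every dimension, and $\lambda^*/h\to1$ as Theorem 2 requires. Example (IV) shows that small width is needed, and (II) shows that large dimension is needed. Some restriction on $m$ is needed as well, since the Veronese map is traceless and has width zero with $m=n(n+1)/2-1$.
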